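# Repeated Bias Corrected Smoothing: Stability and a Limit Law That Does Not Depend on the Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract**

The regression estimator of Yao (2012) is a ratio of two outputs of one nonlinear smoother, due to Chung and Lindsay (2011), which preserves positivity and mass and has bias of order $h^4$. We ask what happens when this smoother is applied repeatedly to its own output. For every even kernel density and in every dimension, it never increases the $L^2$ norm of a nonnegative integrable function. Suppose further that the kernel has unit covariance and satisfies tail and shape conditions which cover the Gaussian, uniform and Epanechnikov kernels, and that the starting distribution on $\mathbb R^d$ has $d+1$ moments. Then $k$ applications spread it over a distance of exact order $k^{1/4}$. For $d\le3$ the output is asymptotically normal in total variation, with covariance $h^2\sqrt{8k}\,I$, whichever such kernel is used. Stable linear smoothers with the same bias order have an oscillating limit instead.

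**Key Words:** Bias reduction, Central limit theorem, De Forest's problem, Fourth order diffusion, Nonlinear smoother.

## 1 Introduction

Let $(x_1,y_1),\dots,(x_n,y_n)$ be observations from $Y=m(X)+\varepsilon$, where $X\in\mathbb R^d$ has density $f$ and $E(\varepsilon\mid X)=0$. We take the responses to be nonnegative, which can be arranged by adding a constant. Write $K_h(x)=h^{-d}K(x/h)$ and $P_h\mu=K_h*\mu$. For a finite positive measure $\mu$ put
$$T_h\mu=P_h\Big\{P_h\mu\cdot P_h\Big(\frac{\mu}{P_h^2\mu}\Big)\Big\}.\tag{1.1}$$
This is a nonnegative function with the same mass as $\mu$. For $d=1$ and Gaussian $K$, applying $T_h$ to the empirical distribution gives the two-step EM density estimate of Chung and Lindsay (2011). The regression estimator of Yao (2012) is
$$\hat m=\frac{T_h(n^{-1}\sum_i y_i\delta_{x_i})}{T_h(n^{-1}\sum_i\delta_{x_i})}.\tag{1.2}$$
To see this, note that the product of three kernels in Yao's formula, with its constant, equals $\int K_h(x_i-\theta)K_h(x_j-\theta)K_h(x-\theta)\,d\theta$. Related corrections were studied by Linton and Nielsen (1994), Jones, Linton and Nielsen (1995) and Di Marzio and Taylor (2004). In those works the correction is made once, or is repeated against the same data.

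A classical test of a smoothing formula, going back to De Forest, is to feed it its own output many times. The linear case is well understood. If a stable symmetric formula has bias of exact order four, its $k$th power converges on the scale $k^{1/4}$ to a multiple of a dilate of the function with Fourier transform $e^{-\omega^4}$. That function changes sign infinitely often. See Schoenberg (1953), Greville (1966) and Diaconis and Saloff-Coste (2014), and Alves, Randles and Valdovinos (2026) for recent multivariate results. The map $T_h$ also has bias of order four, but it cannot produce negative values. Is it stable under repetition, and if so, what is its limit?

We show that $T_h$ is stable for every even kernel, because of an exact operator inequality. Under conditions A1–A4 of the appendix we find its rate of spreading in every dimension, and for $d\le3$ we prove that the limit is normal. The limit depends on the kernel only through its variance, although for a general kernel no iterate need be Gaussian.

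The closest results we know concern the Derrida–Lebowitz–Speer–Spohn (DLSS) equation, a nonlinear fourth order diffusion. Gianazza, Savaré and Toscani (2009) and Matthes, McCann and Savaré (2009) proved Gaussian asymptotics for it from its gradient flow structure. Matthes, Rott, Savaré and Schlichting (2023) and Matthes and Schlichting (2026) study discretizations designed to inherit that structure. The equation behind (1.1) is a different one, and we use neither a variational structure nor a contraction between solutions. We have found no earlier treatment of the iterates of (1.1).

Several tools are borrowed. Inequality (5.1) is a ground state representation, of the kind used by Frank and Seiringer (2008). The decay and weighted estimates follow the strategies of Nash (1958) and Davies (1995). We also use the mollification idea of DiPerna and Lions (1989) and systematic integration by parts as in Jüngel and Matthes (2006).

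Section 2 states the results and Section 3 works out an example. Section 4 describes what remains open, and the proofs are in Section 5.

## 2 Stability and limit law of the repeated smoother

Write $\|\cdot\|$ for the $L^2$ norm and $\varphi_v$ for the $N(0,vI)$ density.

**Theorem 2.1.** *Let $K$ be any even probability density on $\mathbb R^d$, and let $u\ge0$ belong to $L^1\cap L^2$. Then $T_hu=Su$ for a self-adjoint operator $S$, depending on $u$, with $0\le S\le I$. In particular $\|T_hu\|\le\|u\|$.*

**Theorem 2.2.** *Let $d\ge1$ and assume conditions A1–A3. There is a constant $C$, depending only on $K$, such that for every probability measure $\mu$ and all $k\ge1$,*
$$\|T_h^k\mu\|^2\le Ch^{-d}k^{-d/4}.$$
*If A4 also holds, then for fixed $h$ and $\mu$,*
$$\|T_h^k\mu\|^2\asymp k^{-d/4},\qquad \int|x|\,T_h^k\mu(x)\,dx\asymp k^{1/4}.$$

**Theorem 2.3.** *Let $d\le3$ and assume conditions A1–A4. For fixed $h$, as $k\to\infty$,*
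$$\int\big|T_h^k\mu-\varphi_{h^2\sqrt{8k}}\big|\to0,\qquad k^{d/4}\big\|T_h^k\mu-\varphi_{h^2\sqrt{8k}}\big\|^2\to0.$$

**Role of the bias term.** For $d=1$, the two bias coefficients in Theorem 2.1 of Yao (2012) can be written as $-\{g(g''/g)'\}'$, with $g=mf$ and $g=f$. This suggests that $k$ applications of $T_h$ follow the equation
$$\partial_tu=-\operatorname{div}\{u\nabla(\Delta u/u)\}\tag{2.1}$$
up to time $t=kh^4$. The function $\varphi_{\sqrt{8t}}$ solves (2.1), which explains the constant in Theorem 2.3. On the line the flux in (2.1) is $u'''-u'u''/u$, whereas the DLSS flux is $u'''-2u'u''/u+u'^3/u^2$. Unlike the DLSS equation, (2.1) does not conserve the mean.

Our proof does not assume that the iterates follow (2.1), nor that they stay away from zero. It shows that their rescaled limits satisfy a local energy inequality. That inequality and conservation of mass make the Rényi affinity $\int u^{2/3}\varphi_{\sqrt{8t}}^{1/3}$ increase in time, and this identifies the limit.

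**The regression estimator.** Let $N_k$ and $D_k$ be the numerator and denominator of (1.2) with $T_h^k$ in place of $T_h$. Then $\hat m_{k+1}=N_{k+1}/D_{k+1}$ is the population version of Yao's estimator for the fitted model with design density $D_k$ and regression function $\hat m_k$. Empirical measures satisfy A4, and $T_h(c\mu)=cT_h\mu$. So under A1–A3, with $d\le3$ and $\bar y>0$, both $D_k$ and $N_k/\bar y$ obey Theorem 2.3 for every sample. In particular $\int|\hat m_k-\bar y|D_k\to0$.

## 3 An exactly solvable example

Take $d=h=1$, the Gaussian kernel and $u=\varphi_v$. The function in braces in (1.1) is the density of $\Theta$, where $X\sim u$ and $\Theta\mid X\sim N(\gamma X,\gamma)$ with $\gamma=(v+1)/(v+2)$. Hence $T^k\varphi_{v_0}=\varphi_{v_k}$, where
$$v_{k+1}=v_k+\frac4{v_k+2}-\frac2{(v_k+2)^2}.$$
It follows that $(v_{k+1}+2)^2-(v_k+2)^2\to8$, in agreement with Theorem 2.3.

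If $f=\varphi_{v_0}$ and $m(x)=e^{\beta x}$, the $k$th population iterate of $m$ is log-linear with slope $\beta v_0/v_k\sim\beta v_0/\sqrt{8k}$. For the uncorrected smoother $P^2$ the slope is $\beta v_0/(v_0+2k)$.

The linearization of $T$ at a constant is the twicing formula $2P^2-P^4$, whose powers have the oscillating limit described in Section 1. So the normal limit cannot be read off from this linearization.

## 4 Discussion

Theorem 2.3 is proved by compactness and gives no rate. Translating the example of Section 3 shows that no general rate in total variation can be faster than $k^{-1/4}$. We have not proved convergence in the supremum norm.

The restriction $d\le3$ enters through Sobolev embedding and through the inequality $(\operatorname{div}y)^2\le3|Dy|^2$ for a vector field $y$. We do not know whether Theorem 2.3 holds for $d\ge4$. Smoothers built from three or more EM steps are not covered.

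## 5 Appendix: Proofs

We use the following conditions.

(A1) $K$ is an even probability density with identity covariance matrix, bounded away from zero on a ball $\{|x|\le r_0\}$.

(A2) $K(x)e^{\lambda|x|}$ is bounded for every $\lambda>0$.

(A3) $K\le C\,K*K*K$.

(A4) $\mu$ is a probability measure with $\int|x|^{d+1}d\mu<\infty$.

Given A1 and A2, condition A3 holds for every radially nonincreasing kernel. Indeed $K*K*K(x)\ge K(x)\Pr(|x-Z|\le|x|)$ with $Z\sim K*K$, and this probability is bounded below away from $x=0$. Near $x=0$, use A1 and the boundedness of $K$. Products of such kernels also satisfy A1–A3.

By scaling we take the bandwidth to be one and write $P$ and $T$. Let $f_a=f(\cdot+a)$, and let $\mathbb E$ average over $a\sim K$, so that $Pf=\mathbb Ef_a$. For $u\ge0$ put
$$p=Pu,\quad q=P^2u,\quad \rho=u/q,\quad b=\rho-1,\quad A=I-P\rho P,$$
with $\rho=0$ where $q=0$. Inside an operator, a function acts by multiplication.

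**Proof of Theorem 2.1.** The measure $u(z)K(y-z)\,dy\,dz$ has $y$-marginal $p$, so it is carried by $\{p(y)>0,\ q(z)>0\}$. For $f\in L^2$ put $c=Pf/q$. Expanding the square gives
$$\|f\|^2-\int\rho(Pf)^2\ \ge\ \iint u(z)K(y-z)\frac{\{f(y)-c(z)p(y)\}^2}{p(y)}\,dy\,dz\ \ge0.\tag{5.1}$$
Hence $0\le A\le I$. Now let $S=P(P\rho)P$, so that $Tu=Su$. Since $P$ commutes with translations,
$$\langle f,Sf\rangle=\mathbb E\int\rho\,(Pf_a)^2\in[0,\|f\|^2].\qquad\square$$

From now on assume A1–A3. The main estimate is a weighted and strict form of Theorem 2.1.

**Lemma 5.1.** *Let $u=P\nu$ for a finite positive measure $\nu\neq0$. Let $\zeta>0$ satisfy $|D^j\zeta|\le\ell^j\zeta$ for $j=1,2,3$, where $0\le\ell\le1/8$, and suppose $\zeta u\in L^2$. Then, with $c,C>0$ depending only on $K$,*
$$\|\zeta u\|^2-\|\zeta Tu\|^2\ge c\|\zeta(u-q)\|^2-C\ell^4\|\zeta u\|^2.$$

**Proof.** *Step 1: preliminary bounds.* Put $\eta=\zeta^2$ and
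$$U=\|\zeta u\|,\quad E=\|\zeta(u-q)\|,\quad G=(UE)^{1/2}+\ell U,\quad R=\ell G,\quad \bar E=E+R.$$
Let $M=J*u$, where $J$ is the probability density proportional to $e^{-|x|}$. Then $M_a\le e^{|a|}M$. By A3 and A2, $\rho\le C$ and $u,p,q\le CM$.

Let $L$ be a multiple of $I$ plus an integral operator with kernel bounded by $Ce^{-|x-y|}$; examples are $P$, $P^2$ and $A$. By Young's inequality, $L$ is bounded for the norms $\|\zeta^{\pm1}\cdot\|$, and
$$\|\zeta Lf-L(\zeta f)\|\le C\ell\|\zeta f\|,\qquad |\langle\eta f,Lf\rangle-\langle\zeta f,L(\zeta f)\rangle|\le C\ell^2\|\zeta f\|^2.\tag{5.2}$$
The second bound is for symmetric $L$, where the difference equals $\frac12\iint L(x,y)\{\zeta(x)-\zeta(y)\}^2f(x)f(y)$.

We have $1-\hat K(\omega)^2\asymp\min(1,|\omega|^2)$, and (5.2) gives $\langle\zeta u,(I-P^2)\zeta u\rangle\le CG^2$. Applying Plancherel's theorem to $\zeta u$ yields
$$\|\zeta(u_a-u)\|\le C(1+|a|)e^{\ell|a|}G.\tag{5.3}$$

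Let $\kappa$ be an even signed measure with $\int e^{|x|/2}d|\kappa|\le C$. Let $i\in\{1,2\}$, and suppose $|D^j\psi|\le C\ell^j\zeta^i$ for $j=1,2$. We have
$$\kappa*(\psi u)-\psi\,\kappa*u=\int\big\{(\psi_a-\psi)(u_a-u)+(\psi_a-\psi-a\cdot\nabla\psi)u\big\}\kappa(da).$$
Therefore
$$\|\zeta^{1-i}\{\kappa*(\psi u)-\psi\,\kappa*u\}\|\le CR.\tag{5.4}$$
If $\kappa$ also has mass zero, Plancherel's theorem and (5.4) with $\psi=\zeta$ give
$$\|\zeta\,\kappa*u\|\le C\theta(\kappa)\bar E+CR,\qquad\theta(\kappa)=\sup|\hat\kappa|/(1-\hat K^2)<\infty.\tag{5.5}$$
Since $bM=(u-q)+b(M-q)$, it follows that
$$\|\zeta bM\|\le C\bar E.\tag{5.6}$$

*Step 2: the dissipation.* Put $\Xi=u-Tu$, $v_a=u_a-p$ and
$$\mathcal D=\mathbb E\langle\zeta v_a,A(\zeta v_a)\rangle\ge0.$$
The bound (5.3) also holds for $v_a$. Since $Ap=0$, we have $\Xi=\mathbb E(Au_a)_{-a}=\mathbb E(Av_a)_{-a}$. As $\|Af\|^2\le\langle f,Af\rangle$, (5.2) gives $\mathbb E\|\zeta Av_a\|^2\le2\mathcal D+CR^2$ and
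$$\|\zeta\Xi\|\le\mathcal D^{1/2}+CR.\tag{5.7}$$

Next, $\langle\eta u,\Xi\rangle=\mathbb E\langle\eta_au_a,Av_a\rangle$. With $\psi=\eta_a-\eta$, write
$$\eta_au_a=\eta v_a+\psi(u_a-u)+\psi u+\eta p.$$
The four terms contribute as follows.

- The first contributes $\mathcal D+O(R^2)$, by (5.2).
- The second contributes $O(R\mathcal D^{1/2}+R^2)$, by (5.3).
- For the third, $|D^j\psi|\le C\ell^{j+1}e^{|a|}\eta$ for $j\le2$, and $A=I-P^2-PbP$. So (5.4) and (5.6) give $\|\zeta^{-1}A(\psi u)\|\le C\ell e^{|a|}\bar E$. Moving $A$ onto $\psi u$ shows that the contribution is $O(R\bar E)$.
- The fourth contributes zero, because $\mathbb Ev_a=0$.

Thus
$$|\langle\eta u,\Xi\rangle-\mathcal D|\le CR(\bar E+\mathcal D^{1/2}).\tag{5.8}$$

Write $\operatorname{Cov}(f,g)=P(fg)-Pf\,Pg$. From $\Xi=u-q-P(p\,Pb)$ and $bq=u-q$ we get a second formula,
$$\langle f,\Xi\rangle=\langle f-P^2f,u-q\rangle-\int b\operatorname{Cov}(Pf,p).\tag{5.9}$$
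Take $f=\eta u$ and let $V=\operatorname{Cov}(p,p)$. Then
$$|\operatorname{Cov}(Pf,p)-\eta V|\le C\ell\eta M\,\mathbb E\{e^{2|a|}|Pv_a|\}.$$
By (5.4) and (5.6),
$$\langle\eta u,\Xi\rangle\ge E^2-C\bar E(R+\|\zeta V/M\|).\tag{5.10}$$

*Step 3: the nonlinear term.* We claim that for every $\epsilon>0$,
$$\|\zeta V/M\|\le\epsilon\bar E+C_\epsilon(\mathcal D^{1/2}+R).\tag{5.11}$$
Fix $\delta\le r_0/3$. Let $k_0$ be the density proportional to $(1-|x|^2/\delta^2)_+^4$, and put
$$k_1=k_0*k_0,\qquad F=k_1*u,\qquad\Sigma=FD^2F-\nabla F\nabla F^\top.$$
Quotients by $F$ are set to zero where $F=0$.

The idea is that, when $\mathcal D$ is small, the array $u(y+a)$ is locally close to rank one. Apply (5.1) to $\zeta v_a$, average over $a$, and keep only $|a|\le r_0$ and $|y-z|\le r_0$. In that range $p(y)\le CM(z)$. Replacing $\zeta(y)$ by $\zeta(z)$ costs $CR^2$, since $u\le CM$. So there are numbers $\tilde c_a(z)$ for which
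$$\Theta(z)=\iint_{|a|,|y-z|\le r_0}\{u(y+a)-\tilde c_a(z)p(y)\}^2dy\,da$$
satisfies $\int\eta u\Theta/M\le C(\mathcal D+R^2)$.

For multi-indices $|i|,|j|\le1$,
$$\partial^{i+j}F(x)=\iint\partial^ik_0(x-y)\,\partial^jk_0(-a)\,u(y+a)\,dy\,da.$$
If $|x-z|\le2\delta$, this $(d+1)\times(d+1)$ matrix is therefore within $C_\delta\Theta(z)^{1/2}$ of a matrix of rank at most one. Its norm is at most $C_\delta M(x)$. The entries of $\Sigma$ are among its $2\times2$ minors, so $|\Sigma(x)|^2\le C_\delta M(x)^2\Theta(z)$. Multiplying by $k_1(x-z)u(z)$ and integrating gives
$$\int\eta F|\Sigma|^2/M^3\le C_\delta(\mathcal D+R^2).$$
This controls $\Sigma/F$ on the set $\{F\ge tM\}$, where $t\le1/2$ is to be chosen.

On the complement we use $|D^2k_0|+|\nabla k_0|^2/k_0\le C_\delta k_0^{1/2}$. By the Cauchy–Schwarz inequality, $|D^2F|+|\nabla F|^2/F\le C_\delta(FM)^{1/2}$. Hence $|\Sigma|/F\le C_\delta t^{1/2}|M-F|$ on $\{F<tM\}$. Together with (5.5) this gives
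$$\|\zeta\Sigma/F\|\le C_\delta\{t^{1/2}\bar E+t^{-3/2}(\mathcal D^{1/2}+R)\}.$$

Let $X=\|\zeta|\nabla F|^2/F\|$. Integrate the divergence of $\eta|\nabla F|^2\nabla F/(F+t')$, let $t'\downarrow0$, and substitute $D^2F=(\Sigma+\nabla F\nabla F^\top)/F$. The result is
$$2X^2\le CX(\|\zeta\Sigma/F\|+\ell\|\zeta\nabla F\|).$$
By (5.3), $X\le C\|\zeta\Sigma/F\|+C_\delta R$.

Finally, $V\le\mathbb E(p_a-p)^2$. Split $p=PF+\kappa*u$, where $\kappa=K-K*k_1$. Uniformly in $\delta$,
$$|\nabla PF|^2\le CM\,P(|\nabla F|^2/F),\qquad|\kappa*u|\le CM.$$
So (5.5) gives $\|\zeta V/M\|\le C\{X+\theta(\kappa)\bar E+R\}$. We have $\theta(\kappa)\to0$ as $\delta\to0$, because $|1-\hat k_1|\le\min(2,C\delta^2|\omega|^2)$ and $\hat K$ vanishes at infinity. Choosing first $\delta$ and then $t$ proves (5.11).

*Step 4: conclusion.* Combining (5.8), (5.10) and (5.11) gives $E^2\le C(\mathcal D+R^2)$. By (5.7) and (5.8),
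$$\|\zeta u\|^2-\|\zeta Tu\|^2=2\langle\eta u,\Xi\rangle-\|\zeta\Xi\|^2\ge\tfrac12\mathcal D-CR\bar E\ge cE^2-CR^2.$$
Since $R^2\le2\ell^2UE+2\ell^4U^2$, the lemma follows. $\square$

**Proof of Theorem 2.2.** For $k\ge1$, $u_k=T^k\mu$ has the form $P\nu$ with $\nu$ a probability measure. So $e_k=\|u_k\|^2\le\|K\|^2$. Split Plancherel's integral at $|\omega|=ce_k^{1/d}$ and use $|\hat u_k|\le1$. This gives $\|u_k-P^2u_k\|^2\ge ce_k^{1+4/d}$. Lemma 5.1 with $\zeta=1$ now yields $e_{k+1}\le e_k-ce_k^{1+4/d}$, and hence $e_k\le Ck^{-d/4}$.

Assume A4 and let $b_k=\int|x|^{2d+2}u_k^2$. By A1, the measure $\mu/P^2\mu$ gives uniformly bounded mass to balls of a small fixed radius. Hence $T\mu\le CP^2\mu$, and $b_1<\infty$ by Minkowski's inequality.

Apply Lemma 5.1 with $\zeta^2=L^{2d+2}+|x|^{2d+2}$, $L=\Lambda j^{1/4}$ and $\ell=C/L$, for large $\Lambda$. For $j\le k\le2j$ we obtain
$$b_k\le e^{C/\Lambda^4}\{b_j+C_\Lambda j^{(d+2)/4}\}.$$
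Choose $\Lambda$ so that $e^{C/\Lambda^4}<2^{(d+2)/4}$. Induction over dyadic blocks gives $b_k\le Ck^{(d+2)/4}$, and so
$$\int(k^{1/4}+|x|)^{2d+2}u_k^2\le Ck^{(d+2)/4}.\tag{5.12}$$
By the Cauchy–Schwarz inequality, $\int|x|u_k\le Ck^{1/4}$. Half of the mass therefore lies in a ball of radius $Ck^{1/4}$, which forces $e_k\ge ck^{-d/4}$. Conversely, the upper bound on $e_k$ shows that a ball of radius $ck^{1/4}$ holds at most half of the mass. Hence $\int|x|u_k\ge ck^{1/4}$. $\square$

From now on $d\le3$, and $h\to0$ is a rescaling parameter. Put
$$\Delta_h=h^{-2}(P_h^2-I),\qquad Q_h(u,\eta)=h^{-4}\int\eta\{u^2-(T_hu)^2\}.$$
For $u=P_h\nu$, $|D^j\zeta|\le\lambda^j\zeta$ and $h\lambda\le1/8$, Lemma 5.1 reads
$$Q_h(u,\zeta^2)\ge c\|\zeta\Delta_hu\|^2-C\lambda^4\|\zeta u\|^2.\tag{5.13}$$
Let $\mathcal W$ be the class of smooth bounded $\eta$ with bounded derivatives and $\inf\eta>0$. For such $\eta$, (5.13) applies to $\zeta=\eta^{1/2}$ once $h$ is small.

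A nonnegative $u\in H^2$ is continuous and vanishes at infinity. Put $Y=|D^2u|^2+|\nabla u|^4/u^2$ on $\{u>0\}$ and $Y=0$ elsewhere. Integrating the divergence of $|\nabla u|^2\nabla u/(u+t)$ and letting $t\downarrow0$ gives $\int Y\le C\|\Delta u\|^2$. Define
$$\mathcal A(u,f)=\int_{u>0}\operatorname{div}(u\nabla f)\frac{\Delta u}u,\qquad Q(u,\eta)=2\mathcal A(u,\eta u)=\int(B_0\eta+B_1\cdot\nabla\eta+B_2\Delta\eta).$$
Here $B_0=2\Delta u(\Delta u+|\nabla u|^2/u)$, $B_1=6\Delta u\nabla u$ and $B_2=2u\Delta u$. With $w=u^2$,
$$|B_j|\le Cw^{j/4}Y^{1-j/4},\qquad|\nabla w|\le Cw^{3/4}Y^{1/4},\qquad|\Delta w|\le Cw^{1/2}Y^{1/2}.\tag{5.14}$$

**Lemma 5.2.** *Suppose $u_h=P_h\nu_h\to u$ in $L^2$, with $\nu_h$ finite and positive and $u\in H^2$. Then $\liminf Q_h(u_h,\eta)\ge Q(u,\eta)$ for every $\eta\in\mathcal W$.*

**Proof.** Pass to a subsequence that realizes the lower limit, which we may assume finite. By (5.13), $z_h=\Delta_hu_h$ is bounded in $L^2$, so it converges weakly to $\Delta u$.

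We use the following fact. If $f_h\to f$ in $L^2$ and $\Delta_hf_h$ is bounded in $L^2$, then $P_hf_h\to f$ uniformly. Moreover $h^{-1}\{f_h(\cdot+ha)-f_h\}\to a\cdot\nabla f$ in $L^2$, and the same quotient of $P_hf_h$ converges in $L^4$, with norms at most $C(1+|a|)$.

To see this, split $f_h$ at frequency $1/h$. The low part is bounded in $H^2$, so it converges in $L^\infty\cap H^1\cap W^{1,4}$. The high part is $O(h^2)$ in $L^2$, so its image under $P_h$ is $O(h^{2-d/2})$ in $L^\infty$ and $O(h^{2-d/4})$ in $L^4$.

*Away from the zeros.* Let $\eta_1\ge0$ be smooth with compact support in $\{u>0\}$. Put $\iota_h=\int\eta_1(z_h-\Delta u)^2$ and $\Xi_h=u_h-T_hu_h$. By the fact just proved, the following limits hold in $L^2$, with $\operatorname{Cov}$ formed from $P_h$:
$$\Delta_h(\eta_1u_h)-\eta_1z_h\to2\nabla\eta_1\cdot\nabla u+u\Delta\eta_1,$$
$$h^{-2}\operatorname{Cov}(P_h(\eta_1u_h),P_hu_h)\to\nabla(\eta_1u)\cdot\nabla u.$$
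Near the support of $\eta_1$ we have $b=-h^2z_h/q$, and $p$ and $q$ converge uniformly to $u>0$. Contributions from farther away are smaller than any power of $h$, by A2 and $|b|\le C$. Hence (5.9) gives
$$h^{-4}\langle\eta_1u_h,\Xi_h\rangle=\mathcal A(u,\eta_1u)+\iota_h+o(1).$$

In the same way, the formula $\Xi_h=u_h-q-P_h(p\,P_hb)$ gives
$$h^{-2}\eta_1^{1/2}\Xi_h=-(I-P_h^2)(\eta_1^{1/2}z_h)+o(1)\quad\text{in }L^2.$$
The operator $I-P_h^2$ has norm at most one and tends to zero strongly. So $h^{-4}\int\eta_1\Xi_h^2\le\iota_h+o(1)$, and therefore $\liminf Q_h(u_h,\eta_1)\ge Q(u,\eta_1)$.

*Near the zeros.* Let $Z=\{u=0\}$. We have $\nabla\sqrt u\in L^4$, and Morrey's inequality with exponent $7/2>d$ gives
$$\sqrt u\le C\operatorname{dist}(\cdot,Z)\,(\mathcal M|\nabla\sqrt u|^{7/2})^{2/7},$$
where $\mathcal M$ is the Hardy–Littlewood maximal operator. Thus $u^2/\operatorname{dist}(\cdot,Z)^4$ is integrable.

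For $\delta\le1$ let $Z_\delta=Z\cup\{|x|\ge R_\delta\}$. Let $g$ be the mollification at radius $\delta$ of $\{\operatorname{dist}(\cdot,Z_\delta)/\delta-2\}_+$, and put $\chi_\delta=e^{-g}$. If $R_\delta\to\infty$ fast enough, dominated convergence gives
$$\delta^{-4}\int\chi_\delta u^2\to0,\qquad\int\chi_\delta Y\to0.$$
By (5.14), $Q(u,\eta\chi_\delta)\to0$.

Now split $\eta=\eta(1-\chi_\delta)+\eta\chi_\delta$. The first part has compact support in $\{u>0\}$. For the second, (5.13) with $\lambda=C/\delta$ gives
$$\liminf Q_h(u_h,\eta\chi_\delta)\ge-C\delta^{-4}\int\chi_\delta u^2.$$
Add the two bounds and let $\delta\to0$. $\square$

**Lemma 5.3.** *Let $u$ be measurable, with $u(t)$ a probability density in $H^2$ for almost every $t>0$. Suppose $\int Y\,dx$ is locally integrable on $(0,\infty)$, and that for almost every $t$,*
$$\int(t^{1/4}+|x|)^{2d+2}u(t)^2\le Ct^{(d+2)/4}.\tag{5.15}$$
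*Suppose also that for all $\eta\in\mathcal W$ and almost all $t_1<t_2$,*
$$\int\eta u(t_2)^2+\int_{t_1}^{t_2}Q(u(t),\eta)\,dt\le\int\eta u(t_1)^2.\tag{5.16}$$
*Then $u(t)=\varphi_{\sqrt{8t}}$ for almost every $t$.*

**Proof.** *Step 1: a one-sided chain rule.* Call $\Gamma(t,x,\xi)$ admissible if it is smooth for $\xi>0$, tends to zero as $\xi\downarrow0$, vanishes for $t$ outside a compact subset of $(0,\infty)$, and satisfies
$$|(\xi\partial_\xi)^jD_x^i\Gamma_\xi|+|\Gamma_{t\xi}|\le C\xi\qquad(i+j\le2).$$
Define the linear functional
$$\mathcal L(\Gamma)=\int\Big\{\int\Gamma_t(t,x,u)\,dx-\mathcal A\big(u,\Gamma_\xi(t,x,u)\big)\Big\}dt.$$
We claim that $\mathcal L(\Gamma)\ge0$ whenever $\Gamma$ is admissible and $\Gamma_\xi\ge0$.

By continuity, (5.16) extends to nonnegative $\eta\in C_c^\infty$. Let a subscript $\epsilon$ denote mollification in $(t,x)$ by a nonnegative product kernel. Then
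$$\partial_tw_\epsilon+B_{0,\epsilon}-\operatorname{div}B_{1,\epsilon}+\Delta B_{2,\epsilon}\le0.$$
Put $\gamma(t,x,w)=\Gamma(t,x,\sqrt w)$. Multiply by $\eta_\epsilon=\gamma_w(t,x,w_\epsilon+\epsilon)\ge0$ and integrate by parts. This gives
$$\iint\{\gamma_t(t,x,w_\epsilon+\epsilon)-\gamma_t(t,x,\epsilon)\}\ge\iint(B_{0,\epsilon}\eta_\epsilon+B_{1,\epsilon}\cdot\nabla\eta_\epsilon+B_{2,\epsilon}\Delta\eta_\epsilon).$$
By Hölder's inequality, (5.14) also holds for the mollified functions. So both integrands are bounded by $C(Y_\epsilon+w_\epsilon)$. This bound converges in $L^1$ on compact time intervals, and its limit vanishes on $\{u=0\}$. Generalized dominated convergence proves the claim.

*Step 2: integration by parts.* Fix $t$ and work on $\{u>0\}$, with $s=\nabla\log u$. Suppose a vector field $W$ has both $\operatorname{div}W$ and $|W||s|$ integrable. Then $\int\operatorname{div}W=0$. To see this, test against $\chi(u/\epsilon)$, where $\chi$ vanishes near $0$ and equals $1$ on $[1,\infty)$. This function has compact support, and its gradient is at most $C|s|1\{u\le\epsilon\}$.

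For a positive weight $\mathsf m$ and a gradient field $y$, put
$$\tau=\nabla\log\mathsf m,\qquad\mathsf b=\operatorname{div}y,\qquad\mathsf a=\mathsf b+\tau\cdot y.$$
Then
$$\operatorname{div}\{\mathsf m(\mathsf ay-Dy\,y)\}=\mathsf m\{\mathsf a^2-|Dy|^2+D\tau(y,y)\},\tag{5.17}$$
$$\operatorname{div}(\mathsf m|y|^2y)=\mathsf m\{\mathsf a|y|^2+2Dy(y,y)\}.\tag{5.18}$$
For the choices made below, these identities hold in distributions, by approximating $\log u$ in $H^2_{\rm loc}$. Since $d\le3$, we also have
$$\mathsf a^2-\mathsf{ab}\ge-\tfrac14\mathsf b^2\ge-\tfrac34|Dy|^2.\tag{5.19}$$

*Step 3: conservation of mass gives equality.* For $0<\delta\le1$ define $\Phi_\delta$ by
$$\Phi_\delta(0)=0,\qquad\Phi_\delta'(\xi)=1-\{\delta/(\xi+\delta)\}^{1/3}.$$
Take $y=s$ and $\mathsf m=u^2\Phi_\delta''(u)$. Then $\tau=\alpha s$, where $\alpha=2-\frac43u/(u+\delta)$ is a decreasing function of $u$ with values in $[2/3,2]$. The fields in Step 2 meet the integrability condition because $\mathsf m(|Ds|^2+|s|^4)\le C_\delta Y$.

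Put $\Pi=\mathsf a^2+\mathsf{ab}-2|Ds|^2$. Twice (5.17), minus the divergence of $\alpha\mathsf m|s|^2s$, gives
$$\int\mathsf m\Pi=-\int\mathsf m\,u\alpha'(u)|s|^4\ge0.$$
We have $\Delta u/u=\mathsf b+|s|^2$ and $|s|^2=(\mathsf a-\mathsf b)/\alpha$. Therefore, by (5.19),
$$\mathcal A(u,\Phi_\delta'(u))=\int\mathsf m\Big\{\tfrac12\Pi+\Big(\frac1\alpha-\frac12\Big)(\mathsf a^2-\mathsf{ab})+|Ds|^2\Big\}\ge\frac14\int\mathsf m|Ds|^2.$$
Also, (5.18) gives $\int\mathsf m|s|^4\le C\int\mathsf m|Ds|^2$, uniformly in $\delta$.

Let $\chi\ge0$ be smooth with compact support in $(0,\infty)$. We have $0\le\xi-\Phi_\delta(\xi)\le\frac32\delta^{1/3}\xi^{2/3}$. By (5.15) and Hölder's inequality, $\int u^{2/3}$ is locally bounded in $t$. Since $\int u=1$, it follows that $\int\chi'\int\Phi_\delta(u)=O(\delta^{1/3})$. Step 1 now gives
$$0\le\mathcal L(\chi\Phi_\delta)\le C\delta^{1/3},\qquad\int\chi\,\mathcal A(u,\Phi_\delta'(u))\,dt\le C\delta^{1/3}.$$
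Divide the second bound by $\delta^{1/3}$ and let $\delta\downarrow0$. By monotone convergence,
$$\iint_{u>0}\chi\,u^{2/3}(1+|Ds|^2+|s|^4)<\infty.\tag{5.20}$$

Now let $\Gamma$ be admissible with $\Gamma_\xi$ bounded. For suitable $\chi$ and $\Lambda$, independent of $\delta$, both $\Lambda\chi\Phi_\delta+\Gamma$ and $\Lambda\chi\Phi_\delta-\Gamma$ are nondecreasing in $\xi$. Hence $|\mathcal L(\Gamma)|\le\Lambda\mathcal L(\chi\Phi_\delta)\to0$, so $\mathcal L(\Gamma)=0$.

*Step 4: the Rényi affinity.* Let $v=\sqrt{8t}$ and $\varphi=\varphi_v$. Take $\mathsf m=u^{2/3}\varphi^{1/3}$, and put $H(t)=\int\mathsf m$. Apply Step 3 to
$$\Gamma=\chi(t)\,\varphi^{1/3}\{(\xi^2+\epsilon^2)^{1/3}-\epsilon^{2/3}\}.$$
Let $\epsilon\downarrow0$, using (5.20) for domination. In the sense of distributions,
$$H'=\frac13\int\mathsf m\,\frac{\partial_t\varphi}\varphi-\frac23\mathcal A(u,\mathsf m/u).$$

Take $y=\nabla\log(u/\varphi)$, so that $\tau=-x/v+\frac23y$ and $u\nabla(\mathsf m/u)=-\frac13\mathsf my$. With $r=\Delta\varphi/\varphi$ we have $\partial_t\varphi=-\operatorname{div}(\varphi\nabla r)$, and hence
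$$\mathsf m\,\partial_t\varphi/\varphi=\operatorname{div}\big(\tfrac23\mathsf mry-\mathsf m\nabla r\big)-\tfrac23\mathsf m\,\mathsf ar.$$
By (5.20) and the Gaussian factor in $\mathsf m$, all the divergences used here integrate to zero for almost every $t$. Therefore
$$H'=\frac29\int\mathsf m\,\mathsf a\Big(\frac{\Delta u}u-r\Big)=\frac29\int\mathsf m\,\mathsf a\big(2\mathsf a-\mathsf b-\tfrac13|y|^2\big).$$
Subtract (5.17) and add one third of (5.18). The terms in $Dy(y,y)$ cancel, which is the reason for the exponent $2/3$. By (5.19),
$$H'=\frac29\int\mathsf m\Big(\mathsf a^2-\mathsf{ab}+|Dy|^2+\frac{|y|^2}v\Big)\ge\frac2{9v}\int\mathsf m|y|^2.$$
The function $g=(u/\varphi)^{1/3}$ lies in $H^1_{\rm loc}$, as truncating $u$ from below shows, and $\varphi|\nabla g|^2=\mathsf m|y|^2/9$. The Gaussian Poincaré inequality $\operatorname{Var}_\varphi g\le v\int\varphi|\nabla g|^2$ gives
$$H'(t)\ge\frac{\operatorname{Var}_\varphi g}{4t}.$$

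*Step 5: identification.* By Hölder's inequality $0\le H\le1$, with $H=1$ only if $u=\varphi$. By Step 4, $H$ is nondecreasing outside a null set. Since $\int_0^1dt/t=\infty$, there are times $t_j\downarrow0$ outside all the exceptional sets along which $\operatorname{Var}_\varphi g\to0$.

Let $\tilde u_j(x)=v^{d/2}u(t_j,\sqrt v\,x)$, with $v=\sqrt{8t_j}$. Along a subsequence, $(\tilde u_j/\varphi_1)^{1/3}$ converges to a constant, in $L^2(\varphi_1)$ and almost everywhere. By (5.15), the probability densities $\tilde u_j$ are tight and uniformly integrable, so the constant is one. Thus $H(t_j)\to1$, and monotonicity gives $H=1$ almost everywhere. $\square$

**Proof of Theorem 2.3.** Put $u^h(t,x)=h^{-d}u_{\lceil t/h^4\rceil}(x/h)$ for $t>0$. Then $u^h(t+h^4)=T_hu^h(t)$. By (5.12), $u^h$ satisfies (5.15) with $t+h^4$ in place of $t$. By (5.13), for $t_0>0$, $\eta\in\mathcal W$ and small $h$,
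$$\int_{t_0}^\infty\|\Delta_hu^h\|^2dt\le Ct_0^{-d/4},\qquad\int\eta\,u^h(t+h^4)^2\le(1+C_\eta h^4)\int\eta\,u^h(t)^2.\tag{5.21}$$

Take any sequence $h\to0$. The second bound, Helly's theorem and a diagonal argument give a subsequence along which $\int\eta\,u^h(t)^2$ converges for every $t>0$ and every $\eta$ in a countable subset of $\mathcal W$ that separates finite measures.

Fix $t$. Any further subsequence with $\|\Delta_hu^h(t)\|$ bounded is precompact in $L^2$, by the moment bound and the frequency splitting in the proof of Lemma 5.2. Its limit points are nonnegative and their squares are determined, so they do not depend on the subsequence.

By the first bound in (5.21), the set of $t\ge t_0$ with $\|\Delta_hu^h(t)\|>\Lambda$ has measure at most $Ct_0^{-d/4}\Lambda^{-2}$. Hence $t\mapsto u^h(t)\in L^2$ is Cauchy in measure on compact subintervals of $(0,\infty)$. Passing to a subsequence, $u^h(t)\to u(t)$ in $L^2$ for almost every $t$.

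The moment bound shows that $u(t)$ is a probability density satisfying (5.15). Fatou's lemma shows that $u(t)\in H^2$ for almost every $t$, with $\int Y\,dx$ locally integrable. The difference $\int\eta\,u^h(t_1)^2-\int\eta\,u^h(t_2)^2$ is the integral of $Q_h(u^h(t),\eta)$ over an interval tending to $[t_1,t_2]$. This integrand is bounded below by (5.13). So Lemma 5.2 and Fatou's lemma give (5.16). By Lemma 5.3, $u(t)=\varphi_{\sqrt{8t}}$ for almost every $t$.

It remains to treat the single time $t=1$. Along a further subsequence, $u^h(1)$ converges weakly in $L^2$ to a function $u^*$, which is a probability density by the moment bound. Use (5.21) between a time of convergence $t<1$ and time $1$, and let $t\uparrow1$. For every $\eta\in\mathcal W$,
$$\int\eta\,(u^*)^2\le\limsup\int\eta\,u^h(1)^2\le\int\eta\,\varphi_{\sqrt8}^2.$$
Thus $u^*\le\varphi_{\sqrt8}$, and equality holds because both have mass one. Taking $\eta=1$ shows that the convergence is strong in $L^2$. The moment bound then gives convergence in $L^1$.

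The original sequence was arbitrary, so $u^h(1)\to\varphi_{\sqrt8}$ in $L^1\cap L^2$ as $h\to0$. Taking $h=k^{-1/4}$ proves the theorem. $\square$
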